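# QUALIFICATION CONDITIONS FOR FRONTIER AND SOLUTION MAPS: AN EXAMPLE WITH THREE PARAMETERS AND OBSTRUCTIONS WITH FEWER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huy, Mordukhovich and Yao estimate the coderivative of an efficient solution map under qualification conditions on a frontier map with locally closed graph. Conditions of this type are known to fail for optimal value constraints. We show that, for the local notion of efficiency used by these authors, their hypotheses can hold at every efficient solution. Three parameters suffice for every ordering set in a half-space, including the Pareto cone. For finite-dimensional problems with a properness property and a solid convex ordering cone, we prove that one parameter never suffices. Two do not suffice if the cost is scalar or if the feasible parameters form a null set. In these two classes the threshold is therefore exactly three.

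*2020 Mathematics Subject Classification:* 90C29, 90C31, 49J52, 49J53.

*Key words and phrases:* Parametric multiobjective optimization, Generalized order optimality, Frontier maps, Coderivatives, Qualification conditions, Transversality.

## 1. INTRODUCTION

This paper studies the range of a coderivative estimate for efficient solution maps. Take a *cost mapping* $f\colon\mathbb R^p\times\mathbb R^n\to\mathbb R^m$, a *constraint mapping* $G\colon\mathbb R^p\rightrightarrows\mathbb R^n$, and an *ordering set* $\Theta\subset\mathbb R^m$ with $0\in\Theta$. The problem

$$\text{minimize}_\Theta\ f(x,y)\quad\text{subject to}\quad y\in G(x)\tag{1.1}$$

depends on $p\ge1$ real parameters. Its *image map*, *frontier map* and *efficient solution map* are

$$\Sigma(x):=f(x,G(x)),\quad \mathcal F(x):=\operatorname{Eff}(\Sigma(x)|\Theta),\quad S(x):=\{y\in G(x)\mid f(x,y)\in\mathcal F(x)\}.\tag{1.2}$$

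Efficiency is the *local* generalized order optimality of Huy, Mordukhovich and Yao [7], recalled in Section 2.

Let $(\bar x,\bar y)\in\operatorname{gph}S$ and $\bar z:=f(\bar x,\bar y)$. Suppose that $f$ is locally Lipschitzian, that the graphs of $G$ and $\mathcal F$ are locally closed, and that

$$\begin{aligned}\big[(x^*,y^*)\in D^*f(\bar x,\bar y)(-z^*)+(D^*\mathcal F(\bar x,\bar z)(z^*),0),\ \ -x^*\in D^*G(\bar x,\bar y)(y^*)\big]&\\ \Longrightarrow\ (x^*,y^*)=0,&\end{aligned}\tag{1.3}$$

$$(x^*,0)\in D^*f(\bar x,\bar y)(-z^*)\cap(-D^*\mathcal F(\bar x,\bar z)(z^*),0)\ \Longrightarrow\ (x^*,z^*)=0.\tag{1.4}$$

Then [7, Theorem 5.3] bounds $D^*S(\bar x,\bar y)$ through the inclusion

$$N((\bar x,\bar y);\operatorname{gph}S)\subset\bigcup_{z^*}\big[D^*f(\bar x,\bar y)(-z^*)+(D^*\mathcal F(\bar x,\bar z)(z^*),0)\big]+N((\bar x,\bar y);\operatorname{gph}G).\tag{1.5}$$

Some qualification is needed, since (1.5) is false for the unconstrained minimization of $y^2$.

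Coderivatives of frontier maps were studied further in [1, 13]. The work closest to ours comes from bilevel programming. Ye and Zhu [14] and Dempe and Zemkoho [4] showed that the standard constraint qualifications fail for the scalar optimal value constraint. In the multiobjective case, Lafhim and Zemkoho [8] estimate $D^*S$ under a calmness assumption, and Hoff and Mehlitz [6] examine closedness and other difficulties of the value function approach. In view of these results one may suspect that the hypotheses of (1.5) can never hold throughout a solution set.

Our *main purpose* is to disprove this and to bound from below the number of parameters that an example needs. Under the standing assumptions of Section 2, which include a properness condition, we prove the following.

- If $p\ge3$ and $\Theta$ lies in a closed half-space whose boundary contains the origin, then there is a problem for which the hypotheses hold at *every* point of a nonempty $\operatorname{gph}S$ (Theorem 3.3).
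- Let $\Theta$ be a closed convex cone with nonempty interior. If $p=1$, then every frontier point is attained at a solution where the hypotheses fail. The same is true for $p=2$ if $m=1$ or if $\operatorname{dom}G$ has measure zero (Theorem 5.1).

The case of $p=2$, $m\ge2$ and $\operatorname{dom}G$ of positive measure is not settled here.

Section 2 reduces (1.3) and (1.4) to the transversality of two graphs. Section 3 builds the example from a fractal that is transversal to itself. Section 4 establishes a property of subdifferentials on the plane, which is used in Section 5 to prove the lower bounds.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

All spaces are Euclidean. We write $B(x;r)$ for a closed ball and $\operatorname{meas}$ for Lebesgue measure. Following [9, 10], $\widehat N$ and $N$ are the Fréchet and limiting normal cones, and

$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\}.$$

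Let $v$ be a lower semicontinuous (l.s.c.) function with values in $(-\infty,\infty]$, and let $\widehat\partial v$ be its Fréchet subdifferential. Consider sequences $\xi_k\in\widehat\partial v(x_k)$ with $(x_k,v(x_k))\to(\bar x,v(\bar x))$. The limits of $\xi_k$ form $\partial v(\bar x)$, and the limits of $\lambda_k\xi_k$ with $\lambda_k\downarrow0$ form the closed cone $\partial^\infty v(\bar x)$.

We use the standard calculus of [9, 10], including the approximation of limiting normals by proximal ones, and the following three results.

- *Fuzzy sum rule* [2, Section 3.3]. Let $v_1,v_2$ be l.s.c., and let $v_1+v_2$ have a finite local minimum at $\bar x$. For each $\varepsilon>0$ there are $\xi_i\in\widehat\partial v_i(x_i)$ with $|x_i-\bar x|<\varepsilon$, $|v_i(x_i)-v_i(\bar x)|<\varepsilon$ and $|\xi_1+\xi_2|<\varepsilon$.
- *Extremal principle* [9, Theorem 2.8]. Let $\Omega_1,\Omega_2$ be locally closed around a common point $\bar x$. If arbitrarily small translations make them disjoint in a fixed neighborhood of $\bar x$, then $N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))\ne\{0\}$.
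- *Coderivative criterion* [10, Theorem 9.43]. A mapping with locally closed graph is metrically regular around a point of its graph if its coderivative there has trivial kernel.

Two sets are *transversal* at a common point $\bar x$ if $N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))=\{0\}$. A closed set is *self-transversal* if it is transversal to itself at each of its points. Cartesian products and $C^1$ diffeomorphisms preserve this property.

**Definition 2.1.** (generalized order optimality [7, Definition 3.1]). A point $\bar z\in\Omega$ belongs to $\operatorname{Eff}(\Omega|\Theta)$ if there are a neighborhood $U$ of $\bar z$ and vectors $d_k\to0$ such that $z-\bar z\notin\Theta-d_k$ for all $z\in\Omega\cap U$ and all $k$.

For a closed convex cone $\Theta$ with nonempty interior, this says that

$$(\bar z+\operatorname{int}\Theta)\cap\Omega\cap U=\emptyset\quad\text{for some neighborhood }U\text{ of }\bar z.\tag{2.1}$$

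Necessity holds because $\operatorname{int}\Theta$ is open. For sufficiency take $d_k=-e/k$ with $e\in\operatorname{int}\Theta$. Thus $\Theta=-\mathbb R^m_+$ gives the local weak Pareto minima of $\Omega$.

Our **standing assumptions** are that $f$ is locally Lipschitzian, that $\operatorname{gph}G$ is closed, and that $\Phi(x,y):=(x,f(x,y))$ is *proper* on $\operatorname{gph}G$, meaning that bounded sets have bounded preimages there. Properness is automatic if $G$ is locally bounded. Put

$$E:=\operatorname{gph}\mathcal F,\qquad W:=\operatorname{gph}\Sigma=\Phi(\operatorname{gph}G).$$

Then $E\subset W$ and $W$ is closed. We call $(\bar x,\bar y)\in\operatorname{gph}S$ **qualified** if $E$ is locally closed around $\Phi(\bar x,\bar y)$ and (1.3), (1.4) hold. In our setting these are exactly the hypotheses of [7, Theorem 5.3].

**Lemma 2.2.** (qualification and transversality).

(i) *Let $\bar w=(\bar x,\bar z)\in E$. If all points of $\operatorname{gph}S\cap\Phi^{-1}(\bar w)$ are qualified, then $E$ and $W$ are transversal at $\bar w$.*

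(ii) *If $\Phi$ is a $C^1$ diffeomorphism of the whole space, $E=W$, and $\operatorname{gph}G$ is self-transversal, then all points of $\operatorname{gph}S$ are qualified.*

*Proof.* To prove (i), let $(u^*,-z^*)\in N(\bar w;E)\cap(-N(\bar w;W))$. Take Fréchet normals $(-u_k^*,z_k^*)\to(-u^*,z^*)$ to $W$ at points $\Phi(x_k,y_k)\to\bar w$ with $y_k\in G(x_k)$. By properness we may assume that $y_k\to\bar y$, and then $(\bar x,\bar y)\in\operatorname{gph}S\cap\Phi^{-1}(\bar w)$.

Since $\Phi$ is locally Lipschitzian, zero is a Fréchet subgradient at $(x_k,y_k)$ of the sum of $\langle u_k^*,x\rangle-\langle z_k^*,f(x,y)\rangle$ and the indicator function of $\operatorname{gph}G$. Applying the limiting sum rule and letting $k\to\infty$, we find

$$(x^*,y^*)\in D^*f(\bar x,\bar y)(-z^*)+(u^*,0)\quad\text{with}\quad-(x^*,y^*)\in N((\bar x,\bar y);\operatorname{gph}G).$$

Condition (1.3) gives $(x^*,y^*)=0$. Hence $(-u^*,0)\in D^*f(\bar x,\bar y)(-z^*)$, and (1.4) gives $(u^*,z^*)=0$.

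In (ii) we have $D^*f(\bar x,\bar y)(-z^*)+(u^*,0)=\{\nabla\Phi(\bar x,\bar y)^*(u^*,-z^*)\}$. The invertible operator $\nabla\Phi(\bar x,\bar y)^*$ maps the normals to $E$ onto the normals to $\operatorname{gph}G$. So (1.3) follows from self-transversality and (1.4) from invertibility. ∎

## 3. PROBLEMS WHOSE EFFICIENT SOLUTIONS ARE ALL QUALIFIED

We begin with the residual set of a packing by homothetic polygons. Such sets are classical: the Sierpiński gasket is one, and the dimension of triangular packings was studied by Eggleston [5]. We need one of dimension close to $1$ that has no opposite normals.

**Lemma 3.1.** (thin self-transversal sets in the plane). *For every $s>1$ there is a nonempty self-transversal set $K\subset\mathbb R^2$ whose bounded subsets can be covered by $O(r^{-s})$ squares of side $r$ as $r\downarrow0$.*

*Proof.* Let $\eta=2^{-k}$, where $k\ge2$ is chosen below. Take an open convex quadrilateral $P$ with no parallel sides such that $[\eta,1-\eta]^2\subset P\subset(0,1)^2$. For a closed dyadic square $Q$, let $P_Q$ be the image of $P$ under the dilation and translation taking $[0,1]^2$ onto $Q$. The *children* of $Q$ are its maximal dyadic subsquares disjoint from $P_Q$.

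Let $\mathcal Q$ consist of the unit dyadic squares and all their descendants. Call the sets $P_Q$, $Q\in\mathcal Q$, *holes*, and put

$$K:=\mathbb R^2\setminus\bigcup_{Q\in\mathcal Q}P_Q.$$

This set is closed and contains $\mathbb Z^2$. Two distinct members of $\mathcal Q$ have disjoint interiors unless one descends from the other. Hence the holes are pairwise disjoint.

A nonzero proximal normal to $K$ points to the center of an open disc that misses $K$ and touches it. Being connected, this disc lies in one hole, so it is tangent to a side of that hole. Consequently all limiting normals to $K$ lie on the four rays generated by the inner normals of $P$. No two of these rays are opposite, so $K$ is self-transversal.

Let $n_j$ count the dyadic subsquares of $[0,1]^2$ of side $2^{-j}$ that are not contained in a hole. They cover $K\cap[0,1]^2$. At most $c2^j$ subsquares of this size meet $\operatorname{bd}P$, where $c\ge1$ is an absolute constant. A child of $[0,1]^2$ of side $2^{-i}$ has $i\ge k$, and its dyadic parent meets $\operatorname{bd}P$. There are thus at most $2c2^i$ such children. Every counted square that misses $\operatorname{bd}P$ lies in a child, and self-similarity yields

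$$n_j\le c2^j+2c\sum_{i=k}^j2^in_{j-i}.$$

Choose $k$ so that $2c\sum_{i\ge k}2^{(1-s)i}\le1/2$. Induction gives $n_j\le2c2^{sj}$. ∎

The next step uses polynomial interpolation to reach general position, as in embedding theorems for fractal sets; cf. [11].

**Lemma 3.2.** (a self-transversal graph with at most three values). *There is a nonempty self-transversal set $W_0\subset\mathbb R^3\times\mathbb R$ that meets every line $\{x\}\times\mathbb R$ in at most three points. Its projection to $\mathbb R^3$ has measure zero.*

*Proof.* Take $K$ from Lemma 3.1 with $s<9/8$, and regard $K^2$ as a subset of $\mathbb R^3\times\mathbb R$. Four points $(u_i,t_i)$ with distinct $t_i$ determine a unique $\mathbb R^3$-valued polynomial $c_0+c_1t+c_2t^2+c_3t^3$ with values $u_i$ at $t_i$. The triple $(c_1,c_2,c_3)\in\mathbb R^9$ depends smoothly on the four points.

Since $8s<9$, the set $(K^2)^4$ has zero nine-dimensional Hausdorff measure. Hence the triples arising from four points of $K^2$ form a null set. Choose a triple outside it and define

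$$\gamma(t):=c_1t+c_2t^2+c_3t^3,\qquad W_0:=\{(x,t)\mid(x+\gamma(t),t)\in K^2\}.$$

If $W_0$ had four points on $\{x\}\times\mathbb R$, then $x+\gamma$ would interpolate four points of $K^2$, contrary to our choice. As a diffeomorphic image of $K^2$, the set $W_0$ is self-transversal. Its projection is null because $2s<3$. ∎

**Theorem 3.3.** (everywhere qualified problems). *Let $0\in\Theta\subset\mathbb R^m$, and assume one of the following:*

(a) *$p\ge3$ and $\Theta\subset\{z\mid\langle\lambda,z\rangle\le0\}$ for some $\lambda\ne0$;*

(b) *$p\ge3m$ and $0\notin\operatorname{int}\Theta$.*

*Then there is a problem (1.1) with $n=m$ and $f(x,y)=y$, satisfying the standing assumptions, for which $\operatorname{gph}S$ is nonempty and all its points are qualified. Moreover, $\operatorname{dom}G$ has measure zero.*

*Proof.* In case (a) put

$$G(x):=\{y\in\mathbb R^m\mid(x_1,x_2,x_3,\langle\lambda,y\rangle)\in W_0\}.$$

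Its graph is the image of $W_0\times\mathbb R^{p+m-4}$ under a linear isomorphism, so it is self-transversal. The functional $\langle\lambda,\cdot\rangle$ takes at most three values on $\Sigma(x)=G(x)$, and is therefore locally constant there. Every point of $\Sigma(x)$ satisfies Definition 2.1 with $d_k=\lambda/k$.

In case (b) put

$$G(x):=\{y\in\mathbb R^m\mid(x_{3i-2},x_{3i-1},x_{3i},y_i)\in W_0,\ i=1,\dots,m\}.$$

This graph is again self-transversal, and each $\Sigma(x)$ is finite. Every point of $\Sigma(x)$ satisfies Definition 2.1 with any sequence $d_k\to0$ outside $\Theta$.

In both cases $\Phi$ is the identity and $E=W$, so Lemma 2.2(ii) applies. The last assertion follows from Lemma 3.2. ∎

For $m=1$ the example is stable under changes of the cost. With the same $G$, let $f$ be any $C^1$ function with $\inf\nabla_yf>0$. Then $\Phi$ is a diffeomorphism and each $\Sigma(x)$ is finite, so all points of $\operatorname{gph}S$ remain qualified.

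## 4. SUBDIFFERENTIALS OF FUNCTIONS OF TWO VARIABLES

For an l.s.c. function $v$, put $T(v):=\{x\mid\widehat\partial v(x)\ne\emptyset\}$. This set is measurable, being the projection of a Borel set. We show that, on the plane, a small $T(v)$ forces a large subdifferential. The proof touches the graph of $v$ by cones, an idea borrowed from the Alexandrov–Bakelman–Pucci method; see [3].

**Proposition 4.1.** (subdifferentials at points of density zero). *Let $v$ be l.s.c. around $\bar x\in\mathbb R^2$ and finite at $\bar x$, and let $T(v)$ have density zero at $\bar x$. Then at least one of the following holds:*

(a) *$\partial^\infty v(\bar x)$ contains a closed half-plane bounded by a line through the origin;*

(b) *$\partial v(\bar x)$ contains a nonempty closed set $\Gamma$ such that every component of $\mathbb R^2\setminus\Gamma$ is convex.*

*Proof.* Let $\bar x=0$, $v(0)=0$ and $T:=T(v)$, and suppose that (a) fails. Call a sequence $(x_k,r_k,\xi_k)$ with $r_k>0$ *thin* if, with $L_k:=1+|\xi_k|$,

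$$x_k\to0,\quad v(x_k)\to0,\quad L_kr_k\to0,\quad\operatorname{meas}(T\cap B(x_k;r_k))=o(r_k^2),\tag{4.1}$$

$$v(x_k+h)\ge v(x_k)+\langle\xi_k,h\rangle-L_k|h|^2/r_k\quad\text{for }|h|\le r_k.\tag{4.2}$$

Let $\Gamma$ be the set of limits of $\xi_k$ along thin sequences. By (4.2) it is contained in $\partial v(0)$, and a diagonal argument shows that it is closed.

*Step 1: Thin sequences exist.* Let $x_k$ minimize $v+k|\cdot|^2$ on a fixed small closed disc centered at $0$. Then $k|x_k|^2\le-v(x_k)$. This gives $x_k\to0$ and, by lower semicontinuity, $v(x_k)\to0$ and $k|x_k|^2\to0$. Put $\xi_k:=-2kx_k$ and $r_k:=L_k/k$. Minimality gives (4.2). Since $L_kr_k\le2/k+8k|x_k|^2$ and $B(x_k;r_k)\subset B(0;2r_k)$, we also have (4.1).

*Step 2: Changing the slope.* Fix a thin sequence and a unit vector $e$. Let $O_k$ be compact convex sets with support functions $\sigma_k$, and suppose that for some $\alpha\in(0,1]$ and all large $k$,

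$$B(\xi_k;\alpha L_k)\subset O_k\subset B(\xi_k;L_k/\alpha).\tag{4.3}$$

We claim that there are points $y_k$, vectors $h_k\ne0$, and $q_k\in\widehat\partial v(y_k)\cap\partial\sigma_k(h_k)$ such that

$$y_k\to0,\quad v(y_k)\to0,\quad h_k\to0,\quad\operatorname{meas}(T\cap B(y_k;|h_k|))=o(|h_k|^2),\tag{4.4}$$

$$v(y_k+h)\ge v(y_k)+\sigma_k(h_k)-\sigma_k(h_k-h)\quad\text{for }|h|\le|h_k|,\tag{4.5}$$

$$\liminf_{k\to\infty}\ \langle q_k-\xi_k,e\rangle/L_k\ge0.\tag{4.6}$$

Choose $\theta_k\downarrow0$ so slowly that $\operatorname{meas}(T\cap B(x_k;t_k))=o(t_k^2)$ for $t_k:=\theta_kr_k$. Define

$$\phi_k(y):=\frac{v(x_k+t_ky)-v(x_k)-t_k\langle\xi_k,y\rangle}{L_kt_k},\qquad\tau_k:=\frac{\sigma_k-\langle\xi_k,\cdot\rangle}{L_k},$$

$$g_k(x):=\min_{|y|\le1}\,[\phi_k(y)+\tau_k(x-y)].$$

We have $\phi_k(0)=0$, $\phi_k\ge-\theta_k$ on the unit disc, and $\alpha|h|\le\tau_k(h)\le|h|/\alpha$. Hence $g_k$ is $(1/\alpha)$-Lipschitzian and $-\theta_k\le g_k(x)\le|x|/\alpha$.

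For $|x|\le\alpha^2/8$ and large $k$, every minimizer $y$ satisfies $|x-y|\le1/4$ and $|\phi_k(y)|\le1$. If $g_k$ is differentiable at $x$, then

$$\nabla g_k(x)\in\widehat\partial\phi_k(y)\cap\partial\tau_k(x-y).\tag{4.7}$$

Indeed, both $\phi_k(y+h)+\tau_k(x-y)$ and $\phi_k(y)+\tau_k(x-y+h)$ majorize $g_k(x+h)$ for small $h$, with equality at $h=0$.

Let $T_k:=\{y\mid|y|\le1,\ x_k+t_ky\in T\}$, and choose positive $\mu_k\to0$ with $\operatorname{meas}T_k\le\mu_k^2$. Call $x\in B(0;\alpha^2/8)$ *good* if $x\notin T_k$, if $g_k$ is differentiable at $x$, and if $\operatorname{meas}(T_k\cap B(x;r))\le\mu_kr^2$ for all $r>0$. By Rademacher's theorem and the weak type $(1,1)$ inequality for the Hardy–Littlewood maximal function [12, Chapter I], the other points of this disc have total measure $O(\mu_k)$.

Suppose that, for some $\beta>0$ and infinitely many $k$, we had $\langle\nabla g_k,e\rangle\le-\beta$ at all good points. A subsequence of these $g_k$ would converge uniformly on the disc to a function $g\ge0$ with $g(0)=0$. Since the gradients are uniformly bounded, $\langle\nabla g,e\rangle\le-\beta$ would hold in the sense of distributions. This gives $g(te)<0$ for small $t>0$, a contradiction.

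We may therefore select good points $x$, depending on $k$, with $\liminf\langle\nabla g_k(x),e\rangle\ge0$. For corresponding minimizers $y$ put

$$y_k:=x_k+t_ky,\qquad h_k:=t_k(x-y),\qquad q_k:=\xi_k+L_k\nabla g_k(x).$$

By (4.7), $y\in T_k$, so $h_k\ne0$. We have $v(y_k)-v(x_k)=O(L_kt_k)$ and

$$B(y;|x-y|)\subset B(x;2|x-y|)\subset B(0;1).$$

These facts, the goodness of $x$ and the minimality of $y$ give (4.4)–(4.6).

We use the claim through the following observation.

$(*)$ *Suppose that, for fixed $\beta,\rho>0$ and bounded $c_k$, the function $\sigma_k$ agrees on $B(h_k;\beta|h_k|)$ with the support function of $B(c_k;\rho)$. Then $q_k=c_k+\rho h_k/|h_k|$, and $(y_k,\beta'|h_k|,q_k)$ is thin for $\beta':=\min\{\beta,1,2/\rho\}$.*

This follows from (4.4), (4.5) and the inequality $|a-h|\le|a|-\langle a,h\rangle/|a|+|h|^2/(2|a|)$.

*Step 3: $\Gamma$ is nonempty.* Take a thin sequence. If its slopes have a bounded subsequence, we are done. Otherwise we may assume that $L_k\to\infty$ and $\xi_k/L_k\to\omega$, a unit vector in $\partial^\infty v(0)$.

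Since (a) fails, the component of $\omega$ in the intersection of $\partial^\infty v(0)$ with the unit circle has length less than $\pi$. Thus $\omega$ is interior to a closed sector $\Lambda$ of angle less than $\pi$ whose boundary rays meet $\partial^\infty v(0)$ only at $0$. By the definition of $\partial^\infty v(0)$, there is $R\ge2$ such that

$$\operatorname{dist}(q;\operatorname{bd}\Lambda\setminus B(0;R))\ge1\quad\text{whenever }q\in\widehat\partial v(y),\ |y|+|v(y)|\le1/R.\tag{4.8}$$

Take a closed disc $B_0\subset\Lambda\setminus B(0;R)$ tangent to both rays, and let $\sigma$ be its support function. Put $O_k:=\bigcup_{1\le t\le L_k}tB_0$, so that $\sigma_k=\max\{\sigma,L_k\sigma\}$. The sets $O_k/L_k$ are uniformly bounded and eventually contain a fixed neighborhood of $\omega$, so (4.3) holds. Since $\omega\notin B_0$, there is a unit vector $e$ with $\sigma(e)<\langle\omega,e\rangle$. Apply Step 2 with these data.

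If $\sigma(h_k)>0$, then $q_k\in L_kB_0$, which (4.6) excludes for large $k$. If $\sigma(h_k)=0$, then $\nabla\sigma(h_k)$ is one of the two points of tangency and $q_k\in[1,L_k]\nabla\sigma(h_k)$, which (4.8) excludes. Hence $\sigma(h_k)<0$ and $q_k=\nabla\sigma(h_k)$ for large $k$.

By (4.8), $q_k$ stays away from the points of tangency, so $\sigma(h_k)/|h_k|$ stays below a negative constant. Therefore $\sigma_k=\sigma$ on $B(h_k;\beta|h_k|)$ for some $\beta>0$. Now $(*)$ gives a thin sequence with bounded slopes.

*Step 4: The components are convex.* Let $\xi\in\Gamma$, $\rho>0$ and $|e|=1$. Apply Step 2 and $(*)$ to a thin sequence with $\xi_k\to\xi$, taking $O_k:=B(\xi_k;\rho)$. In the limit we obtain $q\in\Gamma$ with $|q-\xi|=\rho$ and $\langle q-\xi,e\rangle\ge0$. It follows that no function $\ell+\varepsilon|\cdot|^2$, with $\ell$ affine and $\varepsilon>0$, has a local maximum on $\Gamma$.

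Let $a,b,c$ be noncollinear points such that $[a,b]$ and $[b,c]$ miss $\Gamma$. Prolong these segments slightly to $[a',b]$ and $[b,c']$, still missing $\Gamma$. Let $\ell$ be affine, zero on $[a',c']$ and positive at $b$. If $\Gamma$ met $[a,c]$, then for small $\varepsilon$ the maximum of $\ell+\varepsilon|\cdot|^2$ over the part of $\Gamma$ in the triangle $a'bc'$ would be attained in the interior of the triangle. This is impossible, so $[a,c]$ misses $\Gamma$. Shortening polygonal paths in this way shows that each component of $\mathbb R^2\setminus\Gamma$ is convex. ∎

We apply Proposition 4.1 to pairs of functions whose subgradients cannot cancel.

**Lemma 4.2.** (one-sided Lipschitz behavior). *Let $v_1,v_2$ be l.s.c. on open subsets of $\mathbb R^2$, let $c_1,c_2\in\mathbb R$, and let $\delta\in(0,1]$. Assume that*

$$|\lambda_1\xi_1+\lambda_2\xi_2|+|\lambda_1-\lambda_2|\ge\delta\sum_{i=1}^2\lambda_i(1+|\xi_i|)\tag{4.9}$$

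*whenever $\lambda_i\ge0$, $\xi_i\in\widehat\partial v_i(x_i)$ and $v_i(x_i)<c_i$. Suppose that $T(v_1)$ has density zero at some $\bar x$ with $v_1(\bar x)<c_1$, and that $\{v_2<c_2\}\ne\emptyset$. Then there are a nonempty open set $U\subset\{v_2<c_2\}$, a nonempty open convex cone $C$, and $M>0$ such that*

$$v_2(x)\le v_2(y)+M|x-y|\quad\text{for }x,y\in U\text{ with }x-y\in C.\tag{4.10}$$

*Proof.* Let $\mathcal A$ be the set of Fréchet subgradients of $v_2$ at points of $\{v_2<c_2\}$. Passing to the limit in (4.9) with $\lambda_2=1$, and with $\lambda_1=1$ or $\lambda_1\downarrow0$, we get for all $\xi\in\mathcal A$

$$\operatorname{dist}(\xi;-\partial v_1(\bar x))\ge\delta(1+|\xi|),\qquad\operatorname{dist}(\xi;-\partial^\infty v_1(\bar x))\ge\delta|\xi|-1.$$

Hence there is a nonempty closed set $\Gamma$, with convex complementary components, such that

$$\operatorname{dist}(\xi;\Gamma)\ge\delta(1+|\xi|)\quad\text{for all }\xi\in\mathcal A.\tag{4.11}$$

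In case (b) of Proposition 4.1, take the negative of the set given there. In case (a), the cone $-\partial^\infty v_1(\bar x)$ contains $\{\langle e,\cdot\rangle\le0\}$ for some unit vector $e$. Then $\langle e,\xi\rangle\ge\delta|\xi|-1-1/\delta$ on $\mathcal A$, and we take $\Gamma:=\{\langle e,\cdot\rangle\le-2-1/\delta\}$.

Points of subdifferentiability are dense in the graph of $v_2$. After translations we may thus assume that $v_2(0)=0<c_2$ and $\xi_0\in\widehat\partial v_2(0)$. The function

$$\psi:=\operatorname{dist}(\cdot\,;\Gamma)-\tfrac\delta2(1+|\cdot|)$$

is concave on the component of $\mathbb R^2\setminus\Gamma$ containing $\xi_0$. Let $O$ be the part of this component where $\psi\ge0$. It is closed and convex. It contains no line, because the nonnegative concave function $\operatorname{dist}(\cdot\,;\Gamma)$ would be constant on such a line.

The function $\psi$ is $2$-Lipschitzian, vanishes on $\operatorname{bd}O$, and is at least $\delta/2$ on $\mathcal A$ by (4.11). Therefore

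$$\operatorname{dist}(\mathcal A;\operatorname{bd}O)\ge\beta:=\delta/4.\tag{4.12}$$

Let $\sigma$ be the support function of $O$. Its domain has nonempty interior since $O$ contains no line. By (4.12), $\tau:=\sigma-\langle\xi_0,\cdot\rangle\ge\beta|\cdot|$.

Choose $r>0$ such that $v_2(y)\ge\langle\xi_0,y\rangle-\beta|y|/2$ on $B(0;r)$. For $x\in\operatorname{dom}\sigma$, let $y$ minimize $v_2+\sigma(x-\cdot)$ on $B(0;r)$. Comparison with the point $0$ yields

$$\beta|y|\le4\tau(x),\qquad v_2(y)\le\tau(x)+\langle\xi_0,y\rangle.$$

Put $U:=\{x\in\operatorname{int}\operatorname{dom}\sigma\mid\tau(x)<\varepsilon\}$. For small $\varepsilon>0$ and all $x\in U$, we have $|x|<r$, $|y|<r$ and $v_2(y)<c_2$.

Subgradients of $\sigma$ at nonzero points lie in $\operatorname{bd}O$. If $y\ne x$, the fuzzy sum rule would therefore contradict (4.12). Hence $y=x$. This shows that $v_2(x)<c_2$ and that $v_2(x)\le v_2(y')+\sigma(x-y')$ for all $x,y'\in U$. It remains to choose a nonempty open convex cone $C$ on which $\sigma\le M|\cdot|$. ∎

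## 5. LOWER BOUNDS ON THE NUMBER OF PARAMETERS

**Theorem 5.1.** (failure of qualification with few parameters). *Let the standing assumptions hold, and let $\Theta\ne\mathbb R^m$ be a closed convex cone with nonempty interior. Assume one of the following:*

(a) *$p=1$;*

(b) *$p=2$ and $\operatorname{dom}G$ has measure zero;*

(c) *$p=2$ and $m=1$.*

*Then for every $(\bar x,\bar z)\in\operatorname{gph}\mathcal F$ there is $\bar y\in S(\bar x)$ with $f(\bar x,\bar y)=\bar z$ such that $(\bar x,\bar y)$ is not qualified.*

*Proof.* Suppose otherwise. By Lemma 2.2(i) and the robustness of limiting normals, there are $\delta_0\in(0,1]$ and a product of open balls $V=V_X\times V_Z$ containing $(\bar x,\bar z)$ such that $E\cap V$ is closed in $V$ and

$$|\nu_1+\nu_2|\ge\delta_0(|\nu_1|+|\nu_2|)\tag{5.1}$$

for all $\nu_1\in N(w_1;W)$ and $\nu_2\in N(w_2;E)$ with $w_1,w_2\in V$. Fix $e\in\operatorname{int}\Theta$, and let $\Pi$ be the projection of $E\cap V$ to $\mathbb R^p$.

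For every $x\in\Pi$ there is an open ball $Q\subset V_Z$, with rational center and radius, such that

$$\mathcal F(x)\cap Q\ne\emptyset,\qquad\big((\mathcal F(x)\cap Q)+\operatorname{int}\Theta\big)\cap\Sigma(x)\cap Q=\emptyset.\tag{5.2}$$

Indeed, the points of $\mathcal F(x)\cap V_Z$ satisfying (2.1) with the open ball of radius $1/j$ form a relatively closed set. These sets cover the locally compact space $\mathcal F(x)\cap V_Z$. By Baire's theorem one of them has nonempty relative interior, which gives (5.2).

**Case (a).** Let $X_Q$ be the set of $x\in V_X$ satisfying (5.2). Take $x\in X_Q$ and $z\in\mathcal F(x)\cap Q$, and put $w:=(x,z)$. By (5.1) and the coderivative criterion, the mapping $(a,b)\mapsto b-a$, restricted to $E\times W$, is metrically regular around $((w,w),0)$.

Thus a nearby pair with difference $(0,te)$ lies within $\kappa|t-t'|$ of a pair with difference $(0,t'e)$, for a fixed $\kappa$ and small $t,t'$. Iterating along partitions of vanishing mesh and applying the Arzelà–Ascoli theorem, we obtain a Lipschitzian path $(x(t),z(t))$ starting at $w$ with

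$$z(t)\in\mathcal F(x(t)),\qquad z(t)+te\in\Sigma(x(t)).$$

For small $t>0$ both points lie in $Q$, so $x(t)\in\Pi\setminus X_Q$. Hence $x$ is an endpoint of a nonempty open interval contained in $\Pi\setminus X_Q$. Every point of $X_Q$ is thus isolated on one side, so $X_Q$ is countable. But then $\Pi=\bigcup_QX_Q$ is countable, although it contains an interval.

**Case (b).** Take $Q$ satisfying (5.2) for $x=\bar x$, and let $z_0\in\mathcal F(\bar x)\cap Q$. Translation of $\mathcal F(\bar x)$ by $te$, for small $t>0$, separates it from $\Sigma(\bar x)$ near $z_0$. The extremal principle gives a unit vector $\zeta\in N(z_0;\mathcal F(\bar x))\cap(-N(z_0;\Sigma(\bar x)))$.

Write $H_1:=\Sigma$ and $H_2:=\mathcal F$, and let $\varepsilon>0$. Approximating by proximal normals, we find closed balls $B_i\subset V_Z$ and quadratic functions $\psi_i$ such that the center of $B_i$ is the unique minimizer of $\psi_i$ on $H_i(\bar x)\cap B_i$, and

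$$|\nabla\psi_1-\zeta|\le\varepsilon\ \text{ on }B_1,\qquad|\nabla\psi_2+\zeta|\le\varepsilon\ \text{ on }B_2.$$

The functions $v_i(x):=\min\{\psi_i(z)\mid z\in H_i(x)\cap B_i\}$, with $\min\emptyset=\infty$, are l.s.c. By compactness, there are an open disc $D\subset V_X$ containing $\bar x$ and levels $c_i>v_i(\bar x)$ such that the minimizers $z$ are interior to $B_i$ whenever $x\in D$ and $v_i(x)<c_i$.

At such points, each $\xi_i\in\widehat\partial v_i(x)$ gives a Fréchet normal $(\xi_i,-\nabla\psi_i(z))$ to $\operatorname{gph}H_i$. For small $\varepsilon$, (5.1) therefore implies (4.9) on $D$ with $\delta=\delta_0/4$. Since $T(v_1)\subset\operatorname{dom}G$ is null, Lemma 4.2 shows that $v_2$ is finite on a nonempty open set. This set lies in $\operatorname{dom}G$, a contradiction.

**Case (c).** By symmetry let $\Theta=(-\infty,0]$. Then $\mathcal F(x)$ consists of the points of $\Sigma(x)$ that are isolated from below, so it is countable.

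A *box* is a set $D\times[a,b]\subset V$, with $D$ an open disc, such that $a\notin\Sigma(x)$ and $b\notin\mathcal F(x)$ for all $x\in D$. Every point of $E\cap V$ lies in arbitrarily small boxes with rational data. For a box define its *bottom* and *top* by

$$v(x):=\min(\Sigma(x)\cap[a,b]),\qquad u(x):=\max(\mathcal F(x)\cap[a,b]),\qquad x\in D,$$

with $\max\emptyset=-\infty$. If $v(x)$ is finite, then it belongs to $\mathcal F(x)$. Hence $u$ and $v$ are finite on the same relatively closed subset of $D$, which we call the *domain* of the box. On it, $a<v\le u<b$.

The functions $v$ and $-u$ are l.s.c. A subgradient $\xi_1\in\widehat\partial v(x)$ gives the normal $(\xi_1,-1)$ to $W$, and $\xi_2\in\widehat\partial(-u)(x)$ gives the normal $(\xi_2,1)$ to $E$. By (5.1), inequality (4.9) holds with $\delta=\delta_0/2$ for the function $v$ of any box and the function $-u$ of any box. There are two possibilities.

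*First, suppose that for every box neither $T(v)$ nor $T(-u)$ has density zero at any point of the domain.* Then every nonempty domain has positive measure. By Lebesgue's density theorem, both $v$ and $-u$ are subdifferentiable almost everywhere on it.

Let $x$ be a density point of a domain with $u(x)=v(x)$, and let $\xi_1\in\widehat\partial v(x)$ and $\xi_2\in\widehat\partial(-u)(x)$. For $x'$ in the domain,

$$0\ge v(x')-u(x')\ge\langle\xi_1+\xi_2,x'-x\rangle+o(|x'-x|).$$

This forces $\xi_1+\xi_2=0$, contrary to (4.9). So $\{u=v\}$ is null for every box.

On the other hand, for each $x\in\Pi$ the countable locally compact set $\mathcal F(x)\cap V_Z$ has an isolated point. Hence $u(x)=v(x)$ in some box with rational data. It follows that $\Pi$ is null, although it contains a domain of positive measure.

*Second, suppose that for some box $T(v)$ or $T(-u)$ has density zero at a point of the domain.* For every box write $\varphi:=-u$ if this happens for $T(v)$, and $\varphi:=v$ otherwise. Lemma 4.2 applies with $v_2=\varphi$ in every box with nonempty domain. Restricting to subdiscs, we see that the interior of each domain is dense in that domain.

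By Baire's theorem, one of the sets

$$E_j:=\{(x,z)\in E\cap V\mid\Sigma(x)\cap(z-1/j,z)=\emptyset\}$$

is dense in $E\cap V'$ for some open set $V'\subset V$ meeting $E$. Choose a box in $V'$ with nonempty domain and $b-a<1/j$. The points of $E_j$ in this box lie on the graph of $v$, so

$$\operatorname{gph}v\ \text{ is dense in }\ E\cap(D\times[a,b]).\tag{5.3}$$

Replacing $D$ by a subdisc, we may assume that $\varphi$ is finite and satisfies (4.10) on all of $D$.

If $u=v$ on $D$, the fuzzy sum rule for $v+(-u)$ contradicts (4.9). So $v(x_1)<u(x_1)$ for some $x_1\in D$. Since $u(x_1)$ is isolated from below in $\Sigma(x_1)$ and $W$ is closed, there are $c\in(v(x_1),u(x_1))$, $\eta>0$ and an open disc $D_1\subset D$ containing $x_1$ such that

$$\Sigma(x)\cap[c-\eta,c+\eta]=\emptyset\quad\text{for all }x\in D_1.\tag{5.4}$$

The boxes $D_1\times[a,c]$ and $D_1\times[c,b]$ have domains

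$$\Omega_-:=\{x\in D_1\mid v(x)<c\},\qquad\Omega_+:=\{x\in D_1\mid u(x)>c\},$$

both containing $x_1$. By (5.3), $\Omega_+\cap\operatorname{int}\Omega_-=\emptyset$. Since $\operatorname{int}\Omega_-$ is dense in $\Omega_-$, we also have $\Omega_-\cap\operatorname{int}\Omega_+=\emptyset$.

If $\varphi=v$, then (4.10) and (5.4) show that every small translation by a vector of the open cone $C$ moves the part of $\Omega_-$ near $x_1$ into $\operatorname{int}\Omega_-$. If $\varphi=-u$, the same is true of $\Omega_+$. In either case small translations separate the two sets near $x_1$. The extremal principle gives a unit vector in

$$N(x_1;\Omega_+)\cap(-N(x_1;\Omega_-)).$$

The part of $W$ in any box projects onto the domain of that box. Hence a Fréchet normal $\nu$ to the domain at $x$ gives the Fréchet normal $(\nu,0)$ to both $E$ and $W$ at the bottom point over $x$. Approximating the two opposite normals just found, we contradict (5.1). ∎

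In particular, in cases (a)–(c) the hypotheses of [7, Theorem 5.3] fail at every efficient solution that is the only one with its parameter and cost value. Theorems 3.3 and 5.1 together give the following statement.

**Corollary 5.2.** (exact thresholds). *Let $\Theta\ne\mathbb R^m$ be a closed convex cone with nonempty interior. Consider problems (1.1), satisfying the standing assumptions, for which $\operatorname{gph}S$ is nonempty and all its points are qualified.*

(i) *For $m=1$, such a problem exists if and only if $p\ge3$.*

(ii) *For every $m$, such a problem with $\operatorname{dom}G$ of measure zero exists if and only if $p\ge3$.*

**Remark 5.3.** (scope of the results). Theorem 3.3 concerns the consistency of the hypotheses. In its examples $S=G$, so estimate (1.5) adds no information there.

The locality of Definition 2.1 is essential. Suppose that the frontier is defined instead by global efficiency for a solid convex cone. Then $E+(0,te)$ misses $W$ for all $t>0$ and $e\in\operatorname{int}\Theta$. Wherever $E$ is locally closed, the extremal principle rules out transversality, whatever the value of $p$. This is the vector form of the obstruction in [4, 14].

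For local efficiency and a solid convex cone, we do not know whether two parameters can suffice when $m\ge2$. By Theorem 5.1(b), any such example must have a set of feasible parameters of positive measure.
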